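\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Exponential separation between unitary and channel conditional Born
machines on modular architectures at inverse-polynomial error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shared classical randomness lets a shallow quantum generative model correlate
qubits whose light cones are disjoint. That argument stops working once the
qubits can interact. Here we show that shared randomness can be worth
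exponentially more than the gates needed to distribute it. We study conditional
Born machines on two modules, each of which receives a classical input of $2^k$
bits, starts in a pure state, and has all its qubits measured. With $k$ shared
random bits and no gate between the modules, a channel model outputs the two
input bits at a common random position. We prove that a unitary model which does
this on every input, to total variation distance $2^{-k}$, needs
$\Omega(2^{k/8})$ gates between the modules. This holds for arbitrary gates
inside the modules and arbitrary output phases. With $r\le k$ shared bits, the
optimal number of such gates is still exponential in $k-r$. As a consequence, on
a bounded-degree tree with $N$ qubits and diameter $O(\log N)$, a conditional
channel model of depth $O(\log^3N)$ needs unitary depth
$\Omega((N/\log N)^{1/8})$ to be matched on every input to error $1/N$. No oracle
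or complexity assumption is used. The proofs rest on a new inequality for single
amplitudes of quantum communication protocols.
\end{abstract}

\maketitle

\section{Introduction}

A quantum circuit Born machine generates data by preparing a pure state and
measuring it~\cite{liu}. Its conditional version also receives a classical input,
which selects the distribution to be generated~\cite{kiss}. Hardware limits what
such models can represent. On a device assembled from modules, the scarce resource
is the gate that joins two of them.

Classical randomness is cheap by comparison. Applying Pauli strings at random
turns a unitary model into a \textit{channel model}, and measurement-based
computation supplies such strings natively~\cite{vmbqc}. Majumder, Krumm, Poulsen
Nautrup and Briegel~\cite{source} proved that one shared random bit separates the
two kinds of model at shallow depth, because it correlates qubits with disjoint
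backward light cones. A light-cone bound cannot exceed the diameter of the
hardware graph, and they note that their separation weakens on better connected
devices.

There is a natural reason to expect nothing more. A unitary circuit can prepare
$k$ qubits in $\ket+$ and copy them to another module with $k$ gates, so shared
bits seem to be worth only the cost of delivering them. This leads to the question
we address:

\textit{Does shared randomness merely save a unitary model the cost of
distributing it, or can it replace far larger quantum resources?}

We show that, for conditional models on two modules, $k$ shared bits can replace
$2^{\Omega(k)}$ gates between the modules. The inputs have $2^k$ bits, and the
error on every input is required to be inverse polynomial in that length. What is
expensive for the unitary model is to \textit{forget} the random bits after using
them. A classical controller simply drops them, whereas a Born machine has to
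remove them coherently from the state that it measures. The lower bound holds for
every unitary model, whether or not it tries to imitate the controller.

The result has three limits. It concerns conditional models, whereas
Ref.~\cite{source} considers one fixed input. It uses $k$ shared bits rather than
one. It also gives no growing bound at constant total variation error, although
Theorem~\ref{thm:valid} excludes even a constant fraction of valid samples when no
output is allowed to be too likely.

Section~\ref{sec:methods} defines the models and the targets.
Section~\ref{sec:results} states the results, Sec.~\ref{sec:conclusion} concludes,
and Sec.~\ref{sec:related} covers related work. The lower bounds are proved in
Appendices~\ref{app:background}--\ref{app:valid}.

\section{Methods}\label{sec:methods}

\subsection{Conditional generative modeling on two modules}

Two modules $A$ and $B$ receive classical inputs $a$ and $b$. Each holds any
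finite number of qubits, all initialized in $\ket0$.

\begin{definition}[Unitary model]\label{def:unitary}
A unitary model with $q$ \emph{links} is a circuit $U_{a,b}$ made of arbitrary
unitaries on $A$ that depend on $a$, arbitrary unitaries on $B$ that depend on
$b$, and at most $q$ fixed two-qubit gates, the links, with one qubit in each
module. All qubits are measured in the computational basis.
\end{definition}

Some qubits are designated as outputs, and the others are work qubits. A target
distribution on the outputs is extended by requiring the work qubits to read $0$.
A model has \emph{error} $\epsilon$ if, for every input $(a,b)$, its outcome
distribution is within total variation distance $\epsilon$ of the target. The
phases of the final state are unconstrained.

Definition~\ref{def:unitary} covers a fixed circuit that receives $a$ and $b$ as a
computational-basis product state and is meant to leave them unchanged, since
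loading and unloading an input are local unitaries. It also covers any local
encoding of the inputs into gate angles.

\subsection{Channel models}

\begin{definition}[Shared bits and hidden qubits]\label{def:channel}
A model with $q$ links and $r$ \emph{shared bits} is a mixture of at most $2^r$
unitary models with $q$ links each. The weights are arbitrary but independent of
the input. The model has $h$ \emph{hidden qubits} if the outcomes of $h$ qubits are
ignored when it is compared with the target.
\end{definition}

Our lower bound applies to this whole class. The channel models that achieve the
separation have the narrower form of Ref.~\cite{source}. Each of $k$ independent
fair bits controls a Pauli string on two qubits, and the same string is applied
again before readout. The second application is the end-point Pauli correction of
that work.

\subsection{Target distributions}

Let $k\ge1$ and $K=2^k$, and identify $[K]$ with $\{0,1\}^k$.

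\begin{definition}[Column distribution]
For $a,b\in\{0,1\}^K$, let $P_{a,b}$ be the distribution of $(a_s,b_s)$ for
uniform $s\in[K]$. Module $A$ outputs the first bit and module $B$ the second.
\end{definition}

The task is thus to draw a random column of a table whose two rows are stored in
different places. Give each module a $k$-qubit address register and an output
qubit. Let $L_a\ket{s,x}=\ket{s,x\oplus a_s}$, and define $L_b$ likewise. The
channel model has the equally likely branches
\begin{equation}\label{eq:channel}
 U^{(s)}=X^{(s)}(L_a\otimes L_b)X^{(s)},\qquad
 X^{(s)}=\prod_{i=1}^k(X_{A,i}X_{B,i})^{s_i},
\end{equation}
where $X_{A,i}$ and $X_{B,i}$ act on the $i$th address qubits. Branch $s$ outputs
$(a_s,b_s)$ and returns both address registers to $0$.

\section{Results}\label{sec:results}

Throughout, $c$ and $C$ denote positive absolute constants.

\subsection{The price of shared randomness}

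\begin{observation}[Upper bounds]\label{obs:upper}
Each of the following suffices to generate $P_{a,b}$ exactly:
(i) $k$ shared bits and no links;
(ii) $k$ hidden qubits and $2k$ links;
(iii) $r\le k$ shared bits and $2^{k-r+1}+1$ links.
\end{observation}

Part (i) is Eq.~\eqref{eq:channel}. For (ii), $A$ prepares a uniform superposition
of addresses and copies it to $B$. After the lookups the copy is undone, and the
address of $A$ is hidden. For (iii), the shared bits select a block of $2^{k-r}$
positions, and $B$ copies its bits in that block to $A$. Then $A$ prepares a
two-qubit state with the distribution of the block, one qubit is swapped into $B$,
and the copy is undone.

Part (ii) shows that distributing the randomness is cheap. Our main theorem shows
that the exponential cost in part (iii) is nevertheless unavoidable.

\begin{theorem}[\textit{Informal}: exponential channel--unitary separation]
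\label{thm:informal}
A unitary model that generates $P_{a,b}$ with error $2^{-k}$ on every input needs
$\Omega(2^{k/8})$ links. With $r$ shared bits and $h$ hidden qubits, a model with
this error needs at least $c\,2^{(k-r-2h)/8}-1$ links.
\end{theorem}

The formal statement, for general $\epsilon$, is Theorem~\ref{thm:formal}. It gives
a depth separation far above the diameter of the hardware graph.

\begin{corollary}[Depth separation at logarithmic diameter]\label{cor:tree}
For each $k$ there is a tree of degree at most $4$, with $N=\Theta(k2^k)$ qubits
and diameter $O(\log N)$, that has the following property. With the inputs supplied
as a computational-basis product state, a channel circuit of depth $O(\log^3N)$
with $k$ stochastic two-qubit Pauli strings and end-point correction generates
$P_{a,b}$ exactly. Every unitary circuit on the tree that does so with error $1/N$
on every input has depth $\Omega((N/\log N)^{1/8})$.
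\end{corollary}

The requirement that work qubits end in $\ket0$ can be replaced by the requirement
that the output state be nearly pure.

\begin{corollary}[Dynamic circuits with pure outputs]\label{cor:pure}
Consider a circuit with $q$ links in which all qubits other than the two outputs
are hidden. Suppose that, for every input, the state of the outputs is within trace
distance $2^{-k/2}/10$ of some pure state with Born distribution $P_{a,b}$. Then
$q+1\ge c\,2^{k/8}$.
\end{corollary}

By deferred measurement, this covers mid-circuit measurements and feedforward, with
each classical bit sent between the modules counted as a link.

\subsection{Valid samples or diverse samples}

The proof of Theorem~\ref{thm:informal} uses an outcome of probability $1/K$. For
our second target, the same obstruction affects almost all of the probability mass.
Now $a$ and $b$ are lists of $K$ strings of $3k$ bits, and $A$ should output
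$a_s\oplus b_s$ for uniform $s$. A channel model does this exactly with $k$ shared
bits and $3k$ links: $B$ looks up $b_s$, adds it to the output of $A$, and undoes
its lookup. We say that a model \emph{outputs} $y$ if the output register reads $y$
and the work qubits read $0$. The string $y$ is \emph{valid} if it occurs in the
list $(a_s\oplus b_s)_{s\in[K]}$.

\begin{theorem}[Validity versus diversity]\label{thm:valid}
Consider a unitary model with $q$ links. Suppose that, on every input, each string
that occurs at most once in the list is output with probability at most $p$. Then,
on a uniformly random input, the model outputs a valid string with probability at
most
\begin{equation}
 C\left[(q+1)^4\sqrt p+1/K\right].
\end{equation}
\end{theorem}

The target satisfies the hypothesis with $p=1/K$. Even if $p=K^{-0.1}$ is allowed,
a unitary model with $K^{o(1)}$ links almost never produces a valid sample.

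\subsection{Idea of the proof}

On inputs with no common $1$, the outcome $(1,1)$ of $P_{a,b}$ has probability $0$.
On inputs with exactly one, it has probability $1/K$. This gap is cheap to produce
by Observation~\ref{obs:upper}(ii), so lower bounds on acceptance probabilities of
general protocols cannot prove Theorem~\ref{thm:informal}. A unitary model,
however, must produce the gap with a \emph{single amplitude} of modulus about
$K^{-1/2}$. Theorem~\ref{thm:amplitude} rules this out.

A single amplitude can be computed forward from the initial state or backward from
the outcome. To respond to $a_s=b_s=1$, and not to either bit alone, the
computation must be perturbed once by each module. The forward run sees the earlier
perturbation and the backward run sees the later one. Neither run knows $s$, so the
response should be a product of two small quantities.

The difficulty is that flipping one input bit may change the state completely, for
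instance if a module computes a hash of its input. The phase of the amplitude may
vary just as irregularly. We therefore replace bit flips by operators that act on a
superposition of inputs together with many copies of the history of the
computation. A convexity argument shows that these operators can be chosen to
almost commute with both runs, whatever the phases are.

\section{Conclusion}\label{sec:conclusion}

For conditional Born machines on two modules, at inverse-polynomial error on every
input, the number of links that shared bits can replace is exponential in the
number of bits. The effect is not explained by light cones, since it persists long
after they overlap. It is achieved by two-qubit Pauli strings with end-point
correction, which require only classical coordination.

Several questions remain open. The exponent $1/8$ is probably not optimal. We do
not know whether the hypothesis on $p$ in Theorem~\ref{thm:valid} can be replaced
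by constant total variation error. Our proof also does not cover models without
inputs, or unlimited entanglement shared in advance.

\section{Related work}\label{sec:related}

The closest work is Ref.~\cite{source}, from which we take the channel model and
the question. Lee and Kim~\cite{lee} study the expressivity and trainability of
mixtures of IQP Born machines. Glasser et al.~\cite{glasser} compare the bond
dimensions that Born machines and locally purified states need for exact
representation. These works concern models without inputs.

Ambainis et al.~\cite{sampling} distinguish sampling a distribution from generating
a prescribed superposition by quantum communication, again without inputs. Index
erasure asks for the uniform superposition over the image of a function and is hard
relative to an oracle~\cite{amrr,lr}. It shares with our problem the difficulty of
forgetting an address, but it prescribes the phases and counts queries. Recent
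lower bounds for quantum sampling~\cite{bem} also count queries.

Protocols that restore their work space are called clean~\cite{cdnt,bcpz,harrow}.
A protocol for a function can be made clean by running it backward, which doubles
the communication~\cite{cdnt}. Observation~\ref{obs:upper}(ii) and
Theorem~\ref{thm:informal} show that for sampling, at inverse-polynomial error, the
overhead can be exponential. In ordinary two-way protocols, shared randomness can
be replaced by private randomness and logarithmic communication~\cite{newman}. It
can be exponentially valuable in the simultaneous-message model~\cite{gkrw}, where
the parties cannot interact. Our modules interact in any number of rounds.

Disjointness requires $\Omega(\sqrt K)$ qubits of communication~\cite{razborov},
but we use the methods rather than the conclusion of that literature. The input
distribution in Appendix~\ref{app:background} comes from Bar-Yossef et
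al.~\cite{bjks}. Lemma~\ref{lem:align} adapts the round-by-round argument of Jain,
Radhakrishnan and Sen~\cite{jrs}. Lemma~\ref{lem:compress} is a form of the
Yao--Kremer decomposition~\cite{kremer}, and history states are due to Feynman and
Kitaev~\cite{ksv}. The minimization in Lemma~\ref{lem:commute} resembles the
Hilbert-space proof of the mean ergodic theorem. To our knowledge, that lemma and
Theorem~\ref{thm:amplitude} are new.

\section*{Supplementary Materials}
\appendix

\section{Background and definitions}\label{app:background}

\paragraph{Information-theoretic facts.}
Entropies use natural logarithms. Let
$d(\rho,\sigma)=(2-2\|\sqrt\rho\sqrt\sigma\|_1)^{1/2}$ be the Bures metric. We use
three standard facts~\cite{watrous,renyi}.
\begin{itemize}
\item[(F1)] If $u,v$ purify $\rho,\sigma$ with purifying spaces of equal dimension,
then $\min_\tau\|\tau u-v\|=d(\rho,\sigma)$, where $\tau$ ranges over unitaries
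between the purifying spaces (Uhlmann's theorem).
\item[(F2)] The relative entropy satisfies
$D(\rho\|\sigma)\ge-2\ln\|\sqrt\rho\sqrt\sigma\|_1\ge d(\rho,\sigma)^2$.
\item[(F3)] If independent bits $a_i$ are encoded in a quantum system $Q$ of
dimension $M$, the mutual informations $\mathrm I(a_i:Q)$ sum to at most $\ln M$.
\end{itemize}
If a uniform bit is encoded as $\rho_0$ or $\rho_1$, with average $\bar\rho$, then
(F2) and the triangle inequality give
\begin{equation}\label{eq:encoding}
 \mathrm I(\text{bit}:Q)=\tfrac12\sum_{i=0,1}D(\rho_i\|\bar\rho)
 \ge\tfrac14d(\rho_0,\rho_1)^2 .
\end{equation}

\paragraph{Amplitudes.}
A \emph{$q$-link amplitude} is a function $\psi(a,b)=\bra zU_{a,b}\ket0$, where
$U_{a,b}$ is a unitary model with $q$ links and $z$ is a fixed outcome of all the
qubits.

\begin{lemma}[Compression]\label{lem:compress}
Let $T=2q+3$. Every $q$-link amplitude has the form $\psi=\bra0U_T\cdots U_1\ket0$,
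where $U_t$ is a unitary on $2T+2$ qubits that depends only on $a$ for odd $t$ and
only on $b$ for even $t$. Moreover, every coordinate of the forward and backward
states
\begin{equation}
 F_t=U_t\cdots U_1\ket0,\qquad G_t=U_{t+1}^\dagger\cdots U_T^\dagger\ket0,
 \qquad 0\le t\le T,
\end{equation}
has rank at most $4^q$ as a matrix indexed by $(a,b)$.
\end{lemma}

\begin{proof}
By adding local gates, assume that $z=0$ and that all links act on one port qubit
per module. Fix $a$, and let $A_1,\dots,A_{q+1}$ be the unitaries of module $A$
between the links. In the space of its other qubits, set
$\mathcal M_0=\mathbb C\ket0$ and
$\mathcal M_t=\sum_{i,j\in\{0,1\}}\bra iA_t\ket j\,\mathcal M_{t-1}$, with matrix
elements taken on the port. Then $\dim\mathcal M_t\le4^t$, and $A_t$ maps
$\mathbb C^2\otimes\mathcal M_{t-1}$ isometrically into
$\mathbb C^2\otimes\mathcal M_t$. Embed each $\mathcal M_t$ isometrically in $2q+2$
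qubits, with the initial vector sent to $\ket0$, and extend the induced isometries
to unitaries.

The final functional $\bra0$ of module $A$ becomes $\bra{v_a}$ for some vector with
$\|v_a\|\le1$. Add an idle flag qubit in $\ket0$, and complete $v_a\otimes\ket0$ to
a unit vector by a component with flag $1$. Append a rotation of this unit vector to
$\ket0$ to the last unitary. Treat $B$ in the same way.

The new circuit has $4q+8=2T+2$ qubits, the same links and the same amplitude. List
the unitaries of $A$ and $B$ alternately, absorb each link into the preceding
unitary of $B$, and append an identity. Each link is a sum of four product
operators, which gives the rank bound.
\end{proof}

\paragraph{Input rectangles.}
Let $K\ge1$ be any integer. Choose $s\in[K]$ uniformly, and then a uniformly random
subset $I\subseteq[K]\setminus\{s\}$. Put $I'=[K]\setminus(I\cup\{s\})$. For
$i,j\in\{0,1\}$ define
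\begin{equation}
 \cA_i=\{a\in\{0,1\}^K:a_s=i,\ a|_{I'}=0\},\qquad
 \cB_j=\{b\in\{0,1\}^K:b_s=j,\ b|_{I}=0\}.
\end{equation}
Write $|a\wedge b|$ for the number of common ones. It equals $ij$ on
$\cA_i\times\cB_j$. Define
\begin{equation}
 \|\psi\|_{ij}^2=\E_{s,I}\,\E_{(a,b)\in\cA_i\times\cB_j}|\psi(a,b)|^2 .
\end{equation}
For fixed $(s,I)$, we introduce two input registers with bases $\cA_0\cup\cA_1$ and
$\cB_0\cup\cB_1$. For a vector-valued function $\Phi(a,b)$, put
\begin{equation}
 \Phi^{ij}=2^{-(K-1)/2}\sum_{a\in\cA_i,\,b\in\cB_j}\ket a\ket b\otimes\Phi(a,b).
\end{equation}
An operator that depends on $a$ or $b$ acts as the corresponding controlled
operator. In particular, a scalar function acts by multiplication.

\paragraph{History state.}
With the notation of Lemma~\ref{lem:compress}, define the unit vector
\begin{equation}\label{eq:history}
 \Xi(a,b)=\frac{\ket\bot}{\sqrt2}+\frac1{2\sqrt{T+1}}\sum_{t=0}^T
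 \Big(\ket{t,\rightarrow}\otimes F_t+\ket{t,\leftarrow}\otimes G_t\Big),
\end{equation}
where $\ket\bot$ spans one additional dimension. For odd $t$ and
$e\in\{\rightarrow,\leftarrow\}$, let $S_A$ act by
\begin{equation}
 \ket{t-1,e}\otimes v\mapsto\ket{t,e}\otimes U_tv,\qquad
 \ket{t,e}\otimes v\mapsto\ket{t-1,e}\otimes U_t^\dagger v,
\end{equation}
and as the identity elsewhere. Define $S_B$ in the same way from the even $t\ge2$.
These are self-adjoint unitaries that depend only on $a$ and only on $b$,
respectively. Since $F_t=U_tF_{t-1}$ and $G_t=U_tG_{t-1}$,
\begin{equation}\label{eq:fixed}
 S_A\Xi=S_B\Xi=\Xi .
\end{equation}

\begin{lemma}[Changing an input bit locally]\label{lem:align}
Let $m\ge1$ and $\Phi=\Xi^{\otimes m}$. For each $(s,I)$ there are numbers
$0<\delta\le\Delta$ and unitaries $\sigma_A:\mathbb C^{\cA_0}\to\mathbb C^{\cA_1}$
and $\sigma_B:\mathbb C^{\cB_0}\to\mathbb C^{\cB_1}$ such that
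\begin{equation}
 \|\sigma_A\Phi^{00}-\Phi^{10}\|,\ \|\sigma_B\Phi^{00}-\Phi^{01}\|\le\delta,\qquad
 \|\sigma_A\Phi^{01}-\Phi^{11}\|,\ \|\sigma_B\Phi^{10}-\Phi^{11}\|\le\Delta .
\end{equation}
They satisfy $\E_{s,I}\,\delta^2=O(mT/K)$ and $\E_{s,I}\,\Delta^2=O(mT^3/K)$.
\end{lemma}

\begin{proof}
For $0\le u\le T$, obtain $\Xi_u$ from Eq.~\eqref{eq:history} by replacing $F_t$
with $F_{\min(t,u)}$ and $G_t$ with $G_{\max(t,T-u)}$. Put
$\Phi_u=\Xi_u^{\otimes m}$. Then $\Phi_0$ is independent of the input and
$\Phi_T=\Phi$. Step $u$, from $\Phi_{u-1}$ to $\Phi_u$, consists of controlled
applications of $U_u$ and $U_{T+1-u}^\dagger$. As $T$ is odd, this step is a unitary
that depends only on $a$ for odd $u$ and only on $b$ for even $u$. Define
\begin{equation}\label{eq:deltas}
 \delta_{A,u}=\min_{\sigma_A}\|\sigma_A\Phi_u^{00}-\Phi_u^{10}\|,\qquad
 \delta_{B,u}=\min_{\sigma_B}\|\sigma_B\Phi_u^{00}-\Phi_u^{01}\|,\qquad
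 d_u=\delta_{A,u}+\delta_{B,u}.
\end{equation}

We first bound these quantities. Condition on $J=I\cup\{s\}$. Then $s$ is uniform in
$J$, and $\cB_0$ is determined by $J$. Encode a uniformly random string $a$
supported on $J$ in the state
\begin{equation}
 \phi_a=|\cB_0|^{-1/2}\sum_{b\in\cB_0}\ket b\otimes\Phi_u(a,b).
\end{equation}
The function $\Phi_u$ has $2^{O(mT)}$ coordinates, each of rank at most $4^{qm}$.
The vectors $\phi_a$ therefore span a space of dimension $2^{O(mT)}$. The vector
$\Phi_u^{i0}$ purifies the average encoding conditioned on $a_s=i$. By (F1), (F3)
and Eq.~\eqref{eq:encoding}, the mean of $\delta_{A,u}^2$ over $s\in J$ is
$O(mT/|J|)$. Since $|J|-1$ is binomial with parameters $K-1$ and $1/2$, we have
$\E\,|J|^{-1}\le2/K$. The same argument applies to $B$, so
\begin{equation}\label{eq:du}
 \E_{s,I}\,d_u^2=O(mT/K).
\end{equation}

Now fix $(s,I)$ and choose minimizers $\sigma_{A,u},\sigma_{B,u}$ in
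Eq.~\eqref{eq:deltas} as follows. For $u=0$, use the flips of $a_s$ and $b_s$. A
step that depends only on $a$ commutes with every $\sigma_B$, so it preserves
$\|\sigma_B\Phi_u^{i0}-\Phi_u^{i1}\|$ for both values of $i$. In such a step we keep
$\sigma_{B,u}=\sigma_{B,u-1}$, which is still a minimizer. In the other steps we
keep $\sigma_{A,u}=\sigma_{A,u-1}$. Consider
\begin{equation}
 x_u=\|\sigma_{A,u}\Phi_u^{01}-\Phi_u^{11}\|,\qquad
 y_u=\|\sigma_{B,u}\Phi_u^{10}-\Phi_u^{11}\|.
\end{equation}
Both vanish at $u=0$, and each step leaves one of them unchanged. Comparing
$\sigma_{A,u}\Phi_u^{01}$ and $\sigma_{B,u}\Phi_u^{10}$ with
$\sigma_{A,u}\sigma_{B,u}\Phi_u^{00}$ gives $|x_u-y_u|\le d_u$. Hence
$\max(x_T,y_T)\le\sum_{u=1}^Td_u$. Take $\delta=K^{-1/2}+d_T$ and
$\Delta=K^{-1/2}+\sum_{u=1}^Td_u$, and apply Eq.~\eqref{eq:du}.
\end{proof}

\section{The amplitude inequality}\label{app:amplitude}

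\begin{theorem}[Amplitude inequality]\label{thm:amplitude}
Let $\psi$ be a $q$-link amplitude on $\{0,1\}^K\times\{0,1\}^K$, and let
$\lambda>0$. If $|\psi(a,b)|\le\lambda$ whenever $|a\wedge b|\le1$, then
\begin{equation}\label{eq:amplitude}
 \|\psi\|_{11}\le\|\psi\|_{00}+\|\psi\|_{01}+\|\psi\|_{10}
 +C(q+1)^2\sqrt{\lambda/K}.
\end{equation}
\end{theorem}

\begin{remark}
The separations come from the factor $\sqrt\lambda$, and its exponent is optimal.
For $2\le L\le K$, the function $\psi=L^{-1}\sum_{i\le L}a_ib_i$ is an amplitude
with $O(\log L)$ links. It vanishes on disjoint inputs, has $\lambda=1/L$, and
satisfies $\|\psi\|_{11}=\sqrt{\lambda/K}$.
\end{remark}

For the next lemma, fix $(s,I)$, an integer $n\ge1$, and any function
$\omega:\cA_1\times\cB_1\to\mathbb C$ with $\E|\omega|^2=1$. Take $2n$ copies of the
history state. Assign $n$ of them to $A$ and the other $n$ to $B$, and define the
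unit vectors
\begin{equation}
 \alpha^{ij}=(\Xi^{\otimes2n})^{ij},\qquad \theta=\omega\,\alpha^{11},\qquad
 \mathbf F_t=(F_t\otimes\Xi^{\otimes2n})^{00},\qquad
 \mathbf G_t=\omega\,(G_t\otimes\Xi^{\otimes2n})^{11}.
\end{equation}
We call the register that holds $F_t$ or $G_t$ the \emph{run register}. From now on,
$U_t$ acts on it.

An \emph{$A$-flip} is an operator of norm at most $1$ that acts on the input
register of $A$ and the copies assigned to $A$, maps the sector $a\in\cA_0$ into the
sector $a\in\cA_1$, and vanishes on the latter sector. A \emph{$B$-flip} is defined
likewise. An $A$-flip commutes with all $B$-flips and with $U_t$ for even $t$. A
$B$-flip commutes with $U_t$ for odd $t$.

\begin{lemma}[Flips that almost commute with both runs]\label{lem:commute}
Let $\delta,\Delta$ be given by Lemma~\ref{lem:align} for $m=2n+1$, and put
$\eta=(T+1)\sqrt{24/n}$. There is an $A$-flip $\tau_A$ with
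\begin{align}
 \|\tau_A\alpha^{00}-\alpha^{10}\|&\le\sqrt6\,\delta,&
 \|\tau_A\alpha^{01}-\alpha^{11}\|&\le\sqrt6\,\Delta,\label{eq:close}\\
 \sum_{t\ \mathrm{odd}}\big\|[U_t,\tau_A]\,\mathbf F_{t-1}\big\|&\le\eta\,\delta,&
 \sum_{t\ \mathrm{odd}}\big\|[U_t,\tau_A]^\dagger\,\mathbf G_t\big\|&\le\eta .
 \label{eq:comm}
\end{align}
There is also a $B$-flip $\tau_B$ satisfying the same bounds, with the superscripts
$01$ and $10$ exchanged and with sums over even $t\ge2$.
\end{lemma}

\begin{proof}
We construct $\tau_A$; the construction of $\tau_B$ is symmetric. Add one unassigned
copy of the history state, called copy $0$. Put $\Phi=\Xi^{\otimes(2n+1)}$ and
$\Theta=\omega\,\Phi^{11}$. For an $A$-flip $\tau$, define
\begin{equation}
 E(\tau)=\frac{\|\tau\Phi^{00}-\Phi^{10}\|^2}{\delta^2}
 +\frac{\|\tau\Phi^{01}-\Phi^{11}\|^2}{\Delta^2}+\|\tau^\dagger\Theta\|^2 .
\end{equation}
Number the copies of $A$ from $1$ to $n$. For $0\le j\le n$, let $\mathcal C_j$ be
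the set of $A$-flips that act trivially on copies $j+1,\dots,n$. These sets are
compact, convex and increasing in $j$. Let $E_j$ be the minimum of $E$ on
$\mathcal C_j$. Lemma~\ref{lem:align} gives $3\ge E_0\ge\dots\ge E_n\ge0$, so some
$j<n$ satisfies $E_j-E_{j+1}\le3/n$. Let $\tau$ minimize $E$ on this $\mathcal C_j$.
We claim that $\tau_A=\tau$ works.

The component of $\Phi^{ij}$ with copy $0$ in $\ket\bot$ is $\alpha^{ij}/\sqrt2$,
and $\tau$ does not act on copy $0$. Thus $E(\tau)\le3$ implies
Eq.~\eqref{eq:close}.

Let $S$ be $S_A$ acting on copy $j+1$, and put $\tau'=S\tau S$. Since $S$ is
controlled by $a$ alone, $\tau'\in\mathcal C_{j+1}$. By Eq.~\eqref{eq:fixed}, $S$
fixes every $\Phi^{ij}$. It also fixes $\Theta$, whatever $\omega$ is. Therefore
$E(\tau')=E(\tau)=E_j$. The midpoint of $\tau$ and $\tau'$ lies in
$\mathcal C_{j+1}$, so the parallelogram law gives
\begin{equation}
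 E_{j+1}\le E\Big(\frac{\tau+\tau'}2\Big)\le E_j
 -\frac{\|(\tau-\tau')\Phi^{00}\|^2}{4\delta^2}
 -\frac{\|(\tau-\tau')^\dagger\Theta\|^2}{4}.
\end{equation}
We have $S(\tau-\tau')=[S,\tau]$ and $S(\tau-\tau')^\dagger=[S,\tau^\dagger]$. Hence
\begin{equation}\label{eq:Scomm}
 \|[S,\tau]\Phi^{00}\|^2\le12\delta^2/n,\qquad
 \|[S,\tau^\dagger]\Theta\|^2\le12/n .
\end{equation}

Exchanging copies $0$ and $j+1$ fixes $\Phi^{00}$ and $\Theta$ and commutes with
$\tau$. So Eq.~\eqref{eq:Scomm} also holds when $S$ acts on copy $0$, as we now
assume. For odd $t$, the component of $[S,\tau]\Phi^{00}$ in which copy $0$ has
label $(t,\rightarrow)$ and the component of $[S,\tau^\dagger]\Theta$ in which it
has label $(t-1,\leftarrow)$ are, respectively,
\begin{equation}
 \frac{[U_t,\tau]\,\mathbf F_{t-1}}{2\sqrt{T+1}}\qquad\text{and}\qquad
 \frac{[U_t^\dagger,\tau^\dagger]\,\mathbf G_t}{2\sqrt{T+1}}
 =-\frac{[U_t,\tau]^\dagger\,\mathbf G_t}{2\sqrt{T+1}} .
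\end{equation}
Different labels are orthogonal, and at most $(T+1)/2$ values of $t$ occur.
Equation~\eqref{eq:Scomm} and the Cauchy--Schwarz inequality now give
Eq.~\eqref{eq:comm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amplitude}]
Since $|\psi|\le1$, we may assume $\lambda\le1$. Fix $(s,I)$ and $n$. Let
$\nu_{ij}=\|\psi\alpha^{ij}\|$, the root mean square of $|\psi|$ on
$\cA_i\times\cB_j$. We first show that
\begin{equation}\label{eq:local}
 \nu_{11}\le\nu_{00}+\nu_{01}+\nu_{10}+10\lambda\Delta+48(T+1)^2\delta/n .
\end{equation}
This is trivial if $\nu_{11}=0$. Otherwise, apply Lemma~\ref{lem:commute} with
$\omega=\psi/\nu_{11}$. Put $U=U_T\cdots U_1$ and consider
\begin{equation}
 W=\big\langle\mathbf G_T,\ [[U,\tau_A],\tau_B]\,\mathbf F_0\big\rangle .
\end{equation}

By the Leibniz rule, the double commutator is a sum over odd $t$ and even $t'$. Each
term is the product $U_T\cdots U_1$ with $U_t$ replaced by $[U_t,\tau_A]$ and
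$U_{t'}$ replaced by $[U_{t'},\tau_B]$. No other terms occur, because $\tau_B$
commutes with $[U_t,\tau_A]$ for odd $t$. The factors between the two commutators
are unitary. A term with $t<t'$ therefore contributes at most
\begin{equation}
 \big\|[U_{t'},\tau_B]^\dagger\,\mathbf G_{t'}\big\|\;
 \big\|[U_t,\tau_A]\,\mathbf F_{t-1}\big\|
\end{equation}
to $|W|$, and the symmetric bound holds for $t'<t$. Summing and using
Eq.~\eqref{eq:comm},
\begin{equation}\label{eq:Wupper}
 |W|\le2\eta^2\delta=48(T+1)^2\delta/n .
\end{equation}

On the other hand, the run register is $\ket0$ in both $\mathbf F_0$ and
$\mathbf G_T$, the flips do not act on it, and $\bra0U\ket0$ is multiplication by
$\psi$. Thus
\begin{equation}
 W=\big\langle\theta,\ (\psi\tau_A\tau_B-\tau_A\psi\tau_B-\tau_B\psi\tau_A
 +\tau_B\tau_A\psi)\,\alpha^{00}\big\rangle .
\end{equation}
Multiplication by $\psi$ has norm at most $\lambda$ on all four rectangles. We have
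$\langle\theta,\psi\alpha^{11}\rangle=\nu_{11}$, and Eq.~\eqref{eq:close} gives
$\|\tau_A\tau_B\alpha^{00}-\alpha^{11}\|\le\sqrt6(\delta+\Delta)$. So the first term
is within $\sqrt6\lambda(\delta+\Delta)$ of $\nu_{11}$. In the same way, the other
three terms have moduli at most
\begin{equation}
 \nu_{01}+\sqrt6\,\lambda\delta,\qquad\nu_{10}+\sqrt6\,\lambda\delta,\qquad\nu_{00}.
\end{equation}
Together with Eq.~\eqref{eq:Wupper} and $\delta\le\Delta$, this proves
Eq.~\eqref{eq:local}.

Take the root mean square of Eq.~\eqref{eq:local} over $(s,I)$. By Minkowski's
inequality and Lemma~\ref{lem:align},
\begin{equation}
 \|\psi\|_{11}\le\|\psi\|_{00}+\|\psi\|_{01}+\|\psi\|_{10}
 +O\left(\lambda\sqrt{\frac{nT^3}{K}}+\sqrt{\frac{T^5}{nK}}\right).
\end{equation}
For $n=\lceil T/\lambda\rceil$, both error terms are $O(T^2\sqrt{\lambda/K})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:informal} and its corollaries}\label{app:main}

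\begin{theorem}[\textit{Formal}: exponential channel--unitary separation]
\label{thm:formal}
Suppose that a model with $q$ links, $r$ shared bits and $h$ hidden qubits generates
$P_{a,b}$ with error $\epsilon>0$ for all $a,b\in\{0,1\}^K$, where $K=2^k$. Then
\begin{equation}
 q+1\ge c\left(\frac{\min\{K,1/\epsilon\}}{2^{r+2h}}\right)^{1/8}.
\end{equation}
\end{theorem}

\begin{proof}
Assume first that $\epsilon\le1/(100K)$. Let $\pi_v>0$ be the branch weights. The
probability that both outputs read $1$ and all work qubits read $0$ is
\begin{equation}
 Q(a,b)=\sum_v\pi_v\sum_{z\in\{0,1\}^h}|\psi_{v,z}(a,b)|^2,
\end{equation}
where $z$ is the outcome of the hidden qubits and each $\psi_{v,z}$ is a $q$-link
amplitude. The target gives this event probability $|a\wedge b|/K$. Hence
$Q\le0.01/K$ if $|a\wedge b|=0$, and $0.99/K\le Q\le2/K$ if $|a\wedge b|=1$.

Theorem~\ref{thm:amplitude} therefore applies to $\psi_{v,z}$ with
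$\lambda_v=\sqrt{2/(K\pi_v)}$. Take the $\ell_2$ norm of Eq.~\eqref{eq:amplitude}
over $(v,z)$, with weights $\pi_v$. Minkowski's inequality gives
\begin{equation}
 \sqrt{\frac{0.99}K}\le\frac{0.3}{\sqrt K}
 +\frac{C(q+1)^2}{\sqrt K}\Big(2^h\sum_v\pi_v\lambda_v\Big)^{1/2}.
\end{equation}
By Cauchy--Schwarz, $\sum_v\pi_v\lambda_v\le\sqrt{2^{r+1}/K}$. Rearranging gives
$q+1\ge c\,(K/2^{r+2h})^{1/8}$.

If $1/(100K)<\epsilon\le1/100$, let $K'$ be the largest power of two with
$K'\le1/(100\epsilon)$. On inputs that are constant on each of $K'$ equal blocks,
the target is the column distribution of length $K'$. The first case then applies,
with $K'\ge1/(200\epsilon)$. For $\epsilon>1/100$, the claim is trivial once $c$ is
small enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tree}]
For each module, take a complete binary tree with $K$ leaves. Replace every node by
a path of $2k+3$ qubits, and connect the first qubits of adjacent nodes. Join the
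first qubits of the two roots by one edge. The result has the stated size, degree
and diameter. Every node has an address register and a sum qubit. Leaf $v$ of module
$A$ also holds $a_v$, and the root holds the output qubit.

To implement $L_a$, copy the root address $s$ down the tree. With $O(k)$ gates, each
leaf $v$ writes $a_v$ into its sum qubit if $s=v$. Add the sum qubits modulo $2$ up
the tree, add the result to the output, and reverse the other steps. There are
$O(k^2)$ parallel stages. Each acts within nodes or between adjacent nodes and costs
depth $O(k)$ using swaps. With the same circuit in module $B$,
Eq.~\eqref{eq:channel} has depth $O(k^3)$.

A unitary circuit of depth $D$ has at most $D$ gates on the central edge. Since
$N\ge K$, Theorem~\ref{thm:formal} gives $D+1\ge cK^{1/8}$, and
$K=\Theta(N/\log N)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pure}]
Let $\rho_{a,b}$ be the state of the outputs, and put
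\begin{equation}
 \psi(a,b)=\bra{11}\rho_{a,b}\ket{00}
 =\bra0U_{a,b}^\dagger\big(\ket0\bra1\otimes\ket0\bra1\otimes\mathbb I\big)
 U_{a,b}\ket0 .
\end{equation}
The contraction $\ket0\bra1$ is the $\bra0\cdot\ket0$ block of a local unitary that
uses one additional qubit. Thus $\psi$ is a $2q$-link amplitude.

Restrict to inputs that vanish on the last $K/2$ positions, so that
$P_{a,b}(0,0)\ge1/2$. For any pure state with distribution $P_{a,b}$, the matrix
element above has modulus $\sqrt{P_{a,b}(0,0)P_{a,b}(1,1)}$. By hypothesis, $|\psi|$
differs from this by at most $0.1/\sqrt K$. Hence $|\psi|\le0.1/\sqrt K$ if
$|a\wedge b|=0$, and $0.6/\sqrt K\le|\psi|\le1.1/\sqrt K$ if $|a\wedge b|=1$.
Theorem~\ref{thm:amplitude}, with $K/2$ positions and $\lambda=1.1/\sqrt K$, gives
$0.3\le C(2q+1)^2\sqrt{2\lambda}$. This is the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:valid}}\label{app:valid}

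Let $Y=K^3$ be the number of output strings, and let $\psi_y$ be the amplitude for
outputting $y$. For a uniformly random input, let $m_0(y)$ be the mean of
$|\psi_y|^2$ conditioned on $y$ not occurring in the list. Let $m_1(y)$ be its mean
conditioned on $y$ occurring exactly once. Each $y$ is absent with probability at
least $1-K/Y\ge1/2$, and $\sum_y|\psi_y|^2\le1$. Therefore $\sum_ym_0(y)\le2$.

Fix $y$. Independently for each $i\in[K]$, choose a uniform $3k$-bit string $u_i$
and a uniform pair $(v_i,v_i')$ of distinct nonzero strings. Map bit strings
$\tilde a,\tilde b\in\{0,1\}^K$ to the lists
\begin{equation}
 a_i=u_i\oplus(1-\tilde a_i)v_i,\qquad b_i=u_i\oplus y\oplus(1-\tilde b_i)v_i'.
\end{equation}
Then $a_i\oplus b_i=y$ exactly when $\tilde a_i=\tilde b_i=1$. In that case
$(a_i,b_i)$ is uniform among the pairs with sum $y$. In each of the other three
cases it is uniform among the pairs with a different sum.

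For every fixed choice of these strings, $\psi_y$ is a $q$-link amplitude in
$(\tilde a,\tilde b)$ that satisfies the hypothesis of Theorem~\ref{thm:amplitude}
with $\lambda=\sqrt p$. Take the root mean square of Eq.~\eqref{eq:amplitude} over
the choice. Since the position $s$ in $\|\cdot\|_{11}$ is uniform, we obtain
\begin{equation}
 \sqrt{m_1(y)}\le3\sqrt{m_0(y)}+C(q+1)^2p^{1/4}/\sqrt K .
\end{equation}
A random list has a repeated entry with probability at most $K^2/(2Y)$, and it
contains a given $y$ exactly once with probability at most $K/Y$. The probability of
a valid output is thus at most
\begin{equation}
 \frac{K^2}{2Y}+\frac KY\sum_ym_1(y)
 \le\frac1{2K}+\frac{36}{K^2}+2C^2(q+1)^4\sqrt p ,
\end{equation}
which proves the theorem. \qed

\begin{thebibliography}{99}
\bibitem{liu} J.-G. Liu and L. Wang, Differentiable learning of quantum circuit Born
machines, Phys. Rev. A \textbf{98}, 062324 (2018).
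\bibitem{kiss} O. Kiss, M. Grossi, E. Kajomovitz, and S. Vallecorsa, Conditional
Born machine for Monte Carlo event generation, Phys. Rev. A \textbf{106}, 022612
(2022).
\bibitem{vmbqc} A. Majumder et al., Variational measurement-based quantum
computation for generative modeling, Phys. Rev. A \textbf{110}, 062616 (2024).
\bibitem{source} A. Majumder, M. Krumm, H. Poulsen Nautrup, and H. J. Briegel,
Representational separation between unitary and channel quantum generative models
via shared classical randomness at shallow depth, arXiv:2608.05110.
\bibitem{lee} Y. Lee and H. Kim, Trainability and mode separation of mixed
IQP-QCBMs, arXiv:2607.27883.
\bibitem{glasser} I. Glasser, R. Sweke, N. Pancotti, J. Eisert, and J. I. Cirac,
Expressive power of tensor-network factorizations for probabilistic modeling,
arXiv:1907.03741.
\bibitem{sampling} A. Ambainis, L. J. Schulman, A. Ta-Shma, U. Vazirani, and
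A. Wigderson, The quantum communication complexity of sampling, SIAM J. Comput.
\textbf{32}, 1570 (2003).
\bibitem{amrr} A. Ambainis, L. Magnin, M. Roetteler, and J. Roland,
Symmetry-assisted adversaries for quantum state generation, arXiv:1012.2112.
\bibitem{lr} N. Lindzey and A. Rosmanis, A tight lower bound for non-coherent index
erasure, arXiv:1902.07336.
\bibitem{bem} K. Bhateja, M. Esmaili, and A. Mantri, Tight query lower bounds for
quantum sampling, with an application to certified randomness, arXiv:2610.06721.
\bibitem{cdnt} R. Cleve, W. van Dam, M. Nielsen, and A. Tapp, Quantum entanglement
and the communication complexity of the inner product function,
arXiv:quant-ph/9708019.
\bibitem{bcpz} H. Buhrman, M. Christandl, C. Perry, and J. Zuiddam, Clean quantum
and classical communication protocols, Phys. Rev. Lett. \textbf{117}, 230503 (2016).
\bibitem{harrow} A. W. Harrow, Entanglement spread and clean resource inequalities,
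arXiv:0909.1557.
\bibitem{newman} I. Newman, Private vs.\ common random bits in communication
complexity, Inf. Process. Lett. \textbf{39}, 67 (1991).
\bibitem{gkrw} D. Gavinsky, J. Kempe, O. Regev, and R. de Wolf, Bounded-error
quantum state identification and exponential separations in communication
complexity, in \textit{Proc. STOC} (2006).
\bibitem{razborov} A. A. Razborov, Quantum communication complexity of symmetric
predicates, Izv. Math. \textbf{67}, 145 (2003).
\bibitem{bjks} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, An
information statistics approach to data stream and communication complexity,
J. Comput. Syst. Sci. \textbf{68}, 702 (2004).
\bibitem{jrs} R. Jain, J. Radhakrishnan, and P. Sen, A lower bound for the bounded
round quantum communication complexity of set disjointness, in \textit{Proc. FOCS}
(2003).
\bibitem{kremer} I. Kremer, \textit{Quantum Communication}, Master's thesis, Hebrew
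University of Jerusalem (1995).
\bibitem{ksv} A. Yu. Kitaev, A. H. Shen, and M. N. Vyalyi, \textit{Classical and
Quantum Computation} (American Mathematical Society, 2002).
\bibitem{watrous} J. Watrous, \textit{The Theory of Quantum Information} (Cambridge
University Press, 2018).
\bibitem{renyi} M. M\"uller-Lennert, F. Dupuis, O. Szehr, S. Fehr, and
M. Tomamichel, On quantum R\'enyi entropies: a new generalization and some
properties, J. Math. Phys. \textbf{54}, 122203 (2013).
\end{thebibliography}

\end{document}
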